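\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{tikz}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lap}{\mathrm{Lap}}
\newtheorem{de}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{rem}{Remark}
\newenvironment{pf}
  {\begin{trivlist}\item[\hskip\labelsep{\em Proof.}]}
  {\hfill$\square$\end{trivlist}}
\algtext*{EndFor}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\begin{document}

\title{A Short Proof for Differentially Private All-Pairs Shortest
Distances on Low Tree-Width Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Ebrahimi, Tofighi
Mohammadi and Kermani~\cite{EMK} that all distances in an $n$-vertex graph
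of tree-width $p$ can be released with $\varepsilon$-differential privacy
and additive error $O(p^2\log^4 n/\varepsilon)$. Earlier proofs build
shortcuts by a recursion on overlapping subgraphs and recover the distances
by induction. We instead rank the vertices and use a single rule: a path
gives a shortcut if no inner vertex outranks either end. Privacy and
accuracy then follow from two counting arguments of a few lines each.
\end{abstract}

\section{Introduction}

\subsection{Differential Privacy and Sensitivity}
A randomized algorithm is differentially private (DP), in the sense of
Dwork et al.~\cite{DMNS}, if neighboring inputs give it nearly the same
output distribution. A vector can be released in this way by adding noise
proportional to its sensitivity, which is the largest distance it moves
between neighboring inputs. When the vector of interest is too sensitive,
one looks for a less sensitive vector from which it can be recovered stably.

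\subsection{Differential Privacy on Graphs}
In the model of Sealfon~\cite{Sealfon}, everyone knows the graph and only
its edge weights are secret. The all-pairs shortest distances (APSD)
problem asks for private estimates of all the distances. The error is the
largest absolute difference between an estimate and the true distance. Our
subject is the main theorem of~\cite{EMK}, which bounds this error in terms
of tree-width.

Section~\ref{sec:related} discusses earlier work and the sources of our
tools. Section~\ref{sec:overview} explains the idea, and
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} gives the
algorithm and derives the theorem from three lemmas, which are proved in
the appendix.

\section{Related Works}
\label{sec:related}

Sealfon~\cite{Sealfon} obtained $\varepsilon$-DP with error
$O(n\log n/\varepsilon)$ on general graphs and
$O(\log^{2.5}n/\varepsilon)$ on trees. Chen et al.~\cite{Chen} lowered the
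general bound to $\tilde O(n^{2/3}/\varepsilon)$.

Ebrahimi et al.~\cite{EMK} treated tree-width $p$ in three stages: build an
intermediate graph of shortcuts, perturb its weights, and minimize over
routes with few hops. We keep this outline. Their shortcuts come from a
recursion that copies each separator into the subproblems and passes down
a growing starting set. The analysis bounds the depth, the starting sets
and the sensitivity. It then shows that distances are preserved by two
inductions, first for some pairs and then for all pairs.

Dinitz et al.~\cite{Dinitz} obtained $(\varepsilon,\delta)$-DP with error
$O(p\log^2 n\log(n/\delta)/\varepsilon)$ on recursively separable graphs,
which include those of tree-width $p$. They place shortcuts inside
separators, between consecutive separators, and inside the leaves of a
tree of subgraphs. A second recursion, analyzed by induction, answers the
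queries.

Fan, Liu and Zou~\cite{FLZ} and Tofighi Mohammadi and Ebrahimi~\cite{TE}
recently improved the bounds for general and planar graphs by selecting
influential edges privately. In particular, \cite{TE} achieves
$\varepsilon$-DP with error $\tilde O(\sqrt n/\varepsilon)$ for all pairs
and $\tilde O(h/\varepsilon)$ among $h$ terminals. These mechanisms are
considerably more involved. We do not use them, and we do not claim that
the factor $p^2$ is optimal.

Our tools come from outside privacy. The labeling in
Lemma~\ref{lem:rank} is a generalized vertex-ranking~\cite{ZNN,KZN}, built
by nested dissection~\cite{George}. Shortcuts over lower vertices, and
routes that first rise and then fall, are the basis of contraction
hierarchies~\cite{GSSD}, whose weight-independent form~\cite{BCRW,DSW} is
closest to our construction. Cohen~\cite{Cohen} used such routes through
separator levels to obtain logarithmic hop bounds. The count in
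Lemma~\ref{lem:sens} adapts the weak reachability of Kierstead and
Yang~\cite{KY}. Our contribution is to observe that these notions, with
ties between ranks retained, can replace the recursive constructions
of~\cite{EMK,Dinitz} and their analyses.

\section{Technical Overview}
\label{sec:overview}

An intermediate graph has to meet two demands. Each edge of the input must
influence few shortcuts, so that little noise is needed. Each distance must
be a sum of few shortcuts, so that little noise accumulates.

\textbf{Stage 1:} Give the vertices ranks from $1$ to $L\approx\log_2 n$ so
that, in any connected subgraph, at most $p+1$ vertices share the top rank.
Call a path a \emph{valley} if no inner vertex outranks either end. The
shortcut between two vertices is the lightest valley joining them.

\textbf{Stage 2:} Walk from an edge to one end of a valley containing it.
That end has the top rank on the way, which leaves $p+1$ candidates of each
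rank. So the edge influences at most $(p+1)^2L^2$ shortcuts, and noise of
scale $(p+1)^2L^2/\varepsilon$ suffices.

\textbf{Stage 3:} Every path breaks into fewer than $2L$ valleys, as in
Figure~\ref{fig:valleys}. So each distance is recovered from at most $2L$
noisy values.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[xscale=.66,yscale=.62]
  \foreach \y in {1,2,3}{
    \draw[gray!40,dotted] (.5,\y)--(11.4,\y);
    \node[scale=.75] at (.1,\y) {\y};}
  \foreach \x/\y in {1/2,2/1,3/2,4/1,5/3,6/2,7/1,8/3,9/1,10/2,11/1}
    \node[circle,fill,inner sep=1.4pt] (v\x) at (\x,\y) {};
  \draw (v1)--(v2)--(v3)--(v4)--(v5)--(v6)--(v7)--(v8)--(v9)--(v10)--(v11);
  \foreach \x/\y in {1/5,5/8,8/10,10/11}
    \draw[blue,thick] (v\x) to[bend left=25] (v\y);
\end{tikzpicture}
\caption{A path drawn with rank as height. The blue arcs span four valleys.}
\label{fig:valleys}
\end{figure}

The ties are important. A valley may pass through vertices of the same rank
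as its lower end, so repeated visits to a separator cost no extra hops. If
the vertices were totally ordered, as in a contraction hierarchy, a route
might need $p$ hops within one separator, and the bound would lose a factor
of $p$.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Graph Theory}
Throughout, $G=(V,E)$ is an undirected graph with $n$ vertices and at least
one edge, and
\[
L=\lfloor\log_2 n\rfloor+1 .
\]
Walks may repeat vertices and paths may not. Given $w:E\to\R_{\ge0}$, we
write $w(P)$ for the total weight of a path $P$ and $d_w(s,t)$ for the
distance from $s$ to $t$. Infinite distances are public, and our algorithm
reports them exactly.

\begin{de}[Tree-width]
A tree decomposition of $G$ is a tree $T$ with a bag $B_a\subseteq V$ at
each node $a$. Every edge must have both ends in some bag, and the nodes
whose bags contain a given vertex must form a nonempty subtree. Its width
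is $\max_a|B_a|-1$. The least possible width is the tree-width of $G$.
\end{de}

We recall the standard separator property together with its proof.

\begin{pro}[Balanced separator \cite{RS}]
\label{pro:sep}
If $G$ has a tree decomposition $T$ of width $p$, then every nonempty
$C\subseteq V$ has a subset $S$ with $|S|\le p+1$ such that each component
of $G[C\setminus S]$ has at most $|C|/2$ vertices.
\end{pro}

\begin{pf}
Root $T$. Take a deepest node $a$ such that the bags in its subtree cover
more than half of $C$, and put $S=B_a\cap C$. The nodes whose bags meet a
given component of $G[C\setminus S]$ are connected in $T$ and do not
include $a$. So they all lie in the subtree of one child of $a$, or all
lie outside the subtree of $a$. In both cases the choice of $a$ gives the
bound.
\end{pf}

\subsection{Differential Privacy}

\begin{de}[Privacy and sensitivity]
Weights $w,w'$ are neighbors if $\|w-w'\|_1\le1$. A mechanism $\M$ is
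$(\varepsilon,\delta)$-DP if
\[
\Pr[\M(w)\in A]\le e^{\varepsilon}\Pr[\M(w')\in A]+\delta
\]
for all neighbors $w,w'$ and measurable sets $A$. It is $\varepsilon$-DP if
this holds with $\delta=0$. The $\ell_q$ sensitivity of a vector $f_w$ is
the supremum of $\|f_w-f_{w'}\|_q$ over neighbors.
\end{de}

A variable $X\sim\Lap(b)$ has density $e^{-|x|/b}/(2b)$, so
$\Pr[|X|>\lambda b]=e^{-\lambda}$ for $\lambda\ge0$.

\begin{pro}[Laplace mechanism and post-processing]
\label{pro:lap}
Let $f_w$ have $\ell_1$ sensitivity at most $\Delta$. Adding independent
$\Lap(\Delta/\varepsilon)$ noise to its coordinates, and then applying any
map that does not depend on $w$, is $\varepsilon$-DP
\cite[Theorem~3.6 and Proposition~2.1]{DR}.
\end{pro}

\section{Main Result}
\label{sec:main}

\begin{theo}[Main theorem]
\label{thm:main}
Let $G$ have tree-width $p$ and let $\varepsilon>0$.
Algorithm~\ref{alg:main} is $\varepsilon$-DP. For every $w:E\to\R_{\ge0}$
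and $\gamma\in(0,1)$, with probability at least $1-\gamma$, all its
estimates have error at most
\[
\frac{2(p+1)^2L^3\ln(n^2/\gamma)}{\varepsilon}.
\]
\end{theo}

For every $\gamma$ this is $O(p^2\log^3n\log(n/\gamma)/\varepsilon)$, the
bound derived in~\cite{EMK} and stated in Theorem~1 there as
$O(\log(1/\gamma)\,p^2\log^4n/\varepsilon)$.\footnote{The latter form has
to be read with $\gamma$ bounded away from $1$. No private mechanism has
error $O(\log(1/\gamma))$ as $\gamma\to1$: on a two-edge path,
$\Omega((1-\gamma)^{-2})$ mutually neighboring inputs would have disjoint
sets of accurate outputs, each of probability at least
$e^{-\varepsilon}(1-\gamma)$ under any one of these inputs.}

The algorithm starts from a rank $r(v)$ for each vertex. The \emph{peaks}
of a subgraph are those of its vertices whose rank is largest within it.
Tree-width enters only through the first lemma.

\begin{lem}[Few peaks]
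\label{lem:rank}
There is a ranking $r:V\to\{1,\dots,L\}$, independent of $w$, in which
every connected subgraph of $G$ has at most $p+1$ peaks.
\end{lem}

\begin{de}[Valleys and the intermediate graph]
A \emph{valley} is a path in $G$ with ends $u\ne v$ whose inner vertices
all have rank at most $\min\{r(u),r(v)\}$. The graph $G'$ on $V$ has an
edge $uv$ whenever some valley joins $u$ and $v$. The weight of this edge is
\[
f_w(uv)=\min\{w(P): P\text{ is a valley joining $u$ and $v$}\}.
\]
\end{de}

Neither the set of valleys nor the edge set of $G'$ depends on $w$. The
next two lemmas are the two demands of Section~\ref{sec:overview}.

\begin{lem}[Low sensitivity]
\label{lem:sens}
The vector $f_w$ has $\ell_1$ sensitivity at most $(p+1)^2L^2$.
\end{lem}

\begin{lem}[Few valleys]
\label{lem:hops}
Every path in $G$ is a concatenation of fewer than $2L$ valleys.
\end{lem}

\begin{algorithm}[t]
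\caption{Private APSD from Valleys}
\label{alg:main}
\begin{algorithmic}[1]
\Require Graph $G$, tree decomposition $T$ of width $p$, weights $w$, and
$\varepsilon>0$
\Ensure An estimate of $d_w(s,t)$ for all $s\ne t$
\State Compute the ranking $r$, the graph $G'$ and its weights $f_w$
\State $b\gets(p+1)^2L^2/\varepsilon$
\ForAll{$e\in E(G')$}
  \State $\tilde f(e)\gets f_w(e)+X_e$, with $X_e\sim\Lap(b)$ independent
\EndFor
\State \Return for all $s\ne t$, the least $\tilde f$-weight of a walk from
$s$ to $t$ in $G'$ with at most $2L$ edges
\end{algorithmic}
\end{algorithm}

\subsubsection*{Proof of Theorem~\ref{thm:main}}
Privacy follows from Lemma~\ref{lem:sens} and Proposition~\ref{pro:lap}.

Without noise, the output for $s,t$ equals $d_w(s,t)$. It is at least
$d_w(s,t)$ because a walk in $G'$ expands to a walk in $G$ of the same
weight. It is at most $d_w(s,t)$ by Lemma~\ref{lem:hops} applied to a
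shortest path.

By the union bound, with probability at least $1-\gamma$ we have
$|X_e|\le b\ln(n^2/\gamma)$ for all $e$. The noise then changes the weight
of every walk with at most $2L$ edges by at most $2Lb\ln(n^2/\gamma)$. The
same is therefore true of each minimum over such walks. \hfill$\square$

\begin{rem}[Approximate privacy]
Between neighbors, each coordinate of $f_w$ moves by at most $1$. So
Lemma~\ref{lem:sens} also bounds the $\ell_2$ sensitivity by $(p+1)L$. For
$\varepsilon,\delta\in(0,1)$, Gaussian noise of standard deviation
$\sigma=(p+1)L\sqrt{2\ln(2/\delta)}/\varepsilon$ thus gives
$(\varepsilon,\delta)$-DP \cite[Theorem~A.1]{DR}. With the Gaussian tail
bound, the proof above gives error at most
$2L\sigma\sqrt{2\ln(n^2/\gamma)}$. For $\gamma=1/\mathrm{poly}(n)$ this is
$O(p\log^2n\log(n/\delta)/\varepsilon)$, which recovers the tree-width case
of \cite[Theorem~13]{Dinitz}.
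\end{rem}

\subsection{Time Complexity}
As in~\cite{EMK}, the tree decomposition is given. We make the usual
assumption that it has $O(n)$ nodes, and count an arithmetic operation or a
noise sample as one step.

\begin{theo}
Algorithm~\ref{alg:main} can be run in $O(n^3\log\log n)$ steps.
\end{theo}

\begin{pf}
The separator of Proposition~\ref{pro:sep} is found by one bottom-up pass
over $T$ for each vertex of $C$. Each of the $L$ rounds in the proof of
Lemma~\ref{lem:rank} therefore costs $O(n^2)$.

Next, run the $O(n^3)$ Floyd--Warshall algorithm~\cite{Floyd} once, taking
the pivots in order of nondecreasing rank. When exactly the pivots of rank
at most $i$ have been used, entry $(u,v)$ is the least weight of a path
from $u$ to $v$ whose inner vertices have rank at most $i$. Reading it at
$i=\min\{r(u),r(v)\}$ gives $f_w(uv)$, or $\infty$ if $uv\notin E(G')$.

Finally, write $\tilde f$ as a matrix with $0$ on the diagonal and $\infty$
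at the other non-edges. The output is read from its $(2L)$-th $(\min,+)$
power, which repeated squaring computes in $O(n^3\log L)$ steps.
\end{pf}

\section{Conclusion}
We proved the theorem of~\cite{EMK}, with an explicit constant, from two
facts about a vertex ranking: an edge lies on valleys for few pairs of
ends, and a path consists of few valleys. The resulting mechanism is one
run of Floyd--Warshall, one round of noise, and one matrix power. Changing
only the noise gives the tree-width bound of~\cite{Dinitz} as well.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:rank}}
Proceed in rounds $i=L,L-1,\dots,1$. In round $i$, apply
Proposition~\ref{pro:sep} to each component of the graph induced by the
unranked vertices, and give its separator rank $i$. The largest component
size at least halves in each round and $n/2^L<1$, so every vertex gets a
rank. A connected subgraph whose peaks have rank $i$ lies in a single
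component at the start of round $i$. Its peaks belong to the separator of
that component, so there are at most $p+1$ of them. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:sens}}
Say that $x$ \emph{sees} $u$ if $u$ is a peak of some path from $x$ to $u$,
where $u=x$ is allowed. The vertices of rank $i$ that $x$ sees are peaks of
the union of the corresponding paths. This union is connected, so there are
at most $p+1$ of them. Hence $x$ sees at most $(p+1)L$ vertices.

Let $E_{uv}$ be the set of edges lying on some valley that joins $u$ and
$v$. If we delete an edge $xy$ from a valley, the two remaining paths show
that $x$ sees one end and $y$ sees the other. So each edge of $G$ belongs
to at most $(p+1)^2L^2$ of the sets $E_{uv}$. Replacing $w$ by $w'$ changes
the weight of every valley joining $u$ and $v$, and hence their minimum, by
at most $\sum_{e\in E_{uv}}|w(e)-w'(e)|$. Summing over $uv\in E(G')$ gives
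$\|f_w-f_{w'}\|_1\le(p+1)^2L^2\|w-w'\|_1$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:hops}}
A single edge is a valley, so the path can be cut into valleys. Use as few
as possible, and let $r_0,\dots,r_k$ be the ranks of their ends, in order
along the path. If $r_{j-1}\ge r_j\le r_{j+1}$ for some $0<j<k$, the two
valleys meeting there would form a single valley, contrary to minimality.
So after the first step at which the sequence fails to rise, it falls
strictly at every step. It therefore has at most $L-1$ rises, one tie and
$L-1$ falls, and $k\le 2L-1$. \hfill$\square$

\end{document}
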